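# The Value of Look-Ahead in Convex Separable Problems with Linear and Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The water-filling solution of a separable convex problem with triangular and box constraints depends on the data of all $N$ variables. We determine what is lost when the data are i.i.d. and each variable must be fixed after seeing only part of them. With a look-ahead of $w$ slots, the least expected loss is $\kappa\log\frac{N}{w+1}+O(1)$, uniformly in $w$, with $\kappa$ explicit. More generally, if the first $a$ slots and the last $z$ slots are each revealed in one piece, the loss is $\frac{\kappa}{4}\log\frac Na+\frac{3\kappa}{4}\log\frac Nz+O(1)$. Foresight is thus worth three times as much at the end of the horizon as at the beginning. In between, even a look-ahead that grows to order $N^{0.99}$ is worth only a constant.

## I. Introduction

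We study the problem

$$
(\mathcal P):\quad \min\ \sum_{n=1}^N f_n(x_n)\quad\text{s.t.}\quad \sum_{n=1}^j x_n\le\rho_j,\quad l_j\le x_j\le u_j\quad(1\le j\le N), \tag{1}
$$

where $\rho_j=\alpha_1+\dots+\alpha_j$ and each $f_n$ is decreasing, strictly convex and continuously differentiable on $[l_n,u_n]$. For a price $\varsigma\ge0$, let $\xi_n(\varsigma)$ be the minimizer of $f_n(x)+\varsigma x$ over $[l_n,u_n]$. It is continuous and non-increasing in $\varsigma$.

By a theorem of D'Amico, Sanguinetti and Palomar [1, Theorem 1], the solution is

$$
x_n^\star=\xi_n(\sigma_n^\star),\qquad \sigma_1^\star\ge\dots\ge\sigma_N^\star\ge\sigma_{N+1}^\star=0, \tag{2}
$$

and the $n$th linear constraint is tight whenever $\sigma_n^\star>\sigma_{n+1}^\star$. The same paper gives a finite algorithm for the multipliers.

### A. Motivation and contributions

The algorithm of [1] fixes $x_1^\star$ only after taking a maximum over all $N$ constraints. In the energy harvesting applications cited there, $n$ is time, so this requires a forecast of every channel gain and energy arrival. How much of that forecast is needed, and when?

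We answer this for i.i.d. data, up to an additive constant. A sliding window of $w$ slots loses $\kappa\log\frac N{w+1}+O(1)$ against the full-knowledge optimum. The loss is therefore bounded only if the window covers a fixed fraction of the horizon.

The window matters at just two places. Up to a constant, it is optimal to run the algorithm of [1] once at the beginning and once at the end, and to ignore forecasts otherwise. The main work is the converse, which must cover every way of using them.

### B. Related work

Causal and non-causal power allocation with energy harvesting is treated in [2], [3]. Zibaeenejad and Chen [4] find the optimal long-run policy with a look-ahead window for a finite battery and Bernoulli recharges.

The closest result is due to Lifshits and Nikitin [5]. They minimize the quadratic energy of a path that stays on one side of a Wiener process and has a free right end. The minimum grows logarithmically, and the best adaptive strategy in a class of diffusions uses twice as much. This factor of two reappears below at the beginning of the horizon. Our result covers general convex costs, all policies, the end of the horizon, and the levels of knowledge between causal and complete.

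With a single budget and no look-ahead, regret of order $\log N$ was proved by Lueker [6], and extended to several resources by Bray [7]. For replenished budgets, Chen *et al.* [8] obtain the bounds $O(\log^2N)$ and $\Omega(1)$ in the continuous non-degenerate case. Their model has linear rewards, several resources and an unknown distribution. In the queueing models of [9], [10], a short look-ahead already captures the benefit of full knowledge, in contrast with what happens here. We know of no earlier law for the dependence on look-ahead in (1).

We borrow several ideas. Fluctuation identities for random walks [11] were extended to generalized means by Brunk [12], and a logarithmic count of active constraints in random instances of (1) appears in [13]. Martingale prices are a classical dual for information constraints [14]. The link between quadratic control and conditioned diffusions is Fleming's logarithmic transformation [15].

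### C. Organization

Section II sets up the model and treats full knowledge. Section III states the main result, Section IV interprets it, and Section V evaluates $\kappa$ in two applications. Section VI concludes. All longer proofs are in the appendices.

## II. Preliminary results and discussions

### A. The random model

The slots $(f_n,l_n,u_n,\alpha_n)$ are i.i.d. with a known law. We write $\mathcal F_j$ for the $\sigma$-field of the first $j$ slots and $\mathbb E_j$ for expectation given $\mathcal F_j$. Two assumptions are made throughout.

**A1)** The variables $l_n,u_n,\alpha_n$ are bounded, $l_n\le\alpha_n$, $\mathbb E|f_n(u_n)|<\infty$ and $\mathbb E f_n'(l_n)^2<\infty$.

**A2)** There are $\sigma,c>0$ with $\mathbb E\xi_n(\sigma+p)=\mathbb E\alpha_n-cp+O(p^2)$. On a fixed neighborhood of $\sigma$, the function $\xi_n$ has a deterministic Lipschitz constant. The centered variable $y_n=\alpha_n-\xi_n(\sigma)$ is not almost surely zero.

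Thus $\sigma$ is the price that balances the budget on average. Define

$$
\kappa=\frac{\operatorname{Var}(y_n)}{c}. \tag{3}
$$

By measuring $x$ in units of $\sqrt{\operatorname{Var}y_n}$ and costs in units of $\kappa$, we may take $\operatorname{Var}y_n=c=\kappa=1$. These units are used except where $\kappa$ is displayed.

### B. The excess cost

For $p\ge-\sigma$, put

$$
v_n(p)=\xi_n(\sigma)-\xi_n(\sigma+p),\quad e_n(p)=\int_0^pv_n,\quad g_n(p)=y_n+v_n(p),\quad S_k(p)=\sum_{n\le k}g_n(p).
$$

The functions $g_n$ are uniformly bounded and non-decreasing. Fix $\delta_0\in(0,\sigma)$ such that, on $[-\delta_0,\delta_0]$, each $v_n$ is Lipschitz and $\mathbb Eg_n(p)/p\ge1/2$. On this interval,

$$
\mathbb Eg_n(p)=p+O(p^2),\qquad \mathbb Eg_n(p)^2=1+O(|p|),\qquad \mathbb Ee_n(p)=\tfrac12p^2+O(|p|^3). \tag{4}
$$

For a feasible allocation, let $B_k=\rho_k-\sum_{n\le k}x_n\ge0$ be the slack, with $B_0=0$. Let

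$$
R_n=f_n(x_n)+\sigma x_n-f_n(\xi_n(\sigma))-\sigma\xi_n(\sigma)\ge0 .
$$

Then

$$
\sum_n f_n(x_n)=\sum_n\big[f_n(\xi_n(\sigma))-\sigma y_n\big]+X,\qquad X=\sum_nR_n+\sigma B_N. \tag{5}
$$

The first sum on the right does not depend on the allocation. Its mean is $N\bar f$, where $\bar f=\mathbb Ef_n(\xi_n(\sigma))$. We call $X$ the *excess cost*.

Applying Fubini's theorem to $R_n=\int_{\xi_n(\sigma)}^{x_n}(f_n'+\sigma)$ gives

$$
R_n=\int_0^\infty\big(\xi_n(\sigma+p)-x_n\big)^+dp+\int_{-\sigma}^0\big(x_n-\xi_n(\sigma+p)\big)^+dp. \tag{6}
$$

We also record the identity

$$
\sum_{n\le k}\big(\xi_n(\sigma+p)-x_n\big)=B_k-S_k(p). \tag{7}
$$

### C. Full knowledge

Let $V_N$ be the optimal value of (1). Let $W_k$ be the value of the ordinary water-filling problem on the first $k$ slots, which keeps the boxes and only the $k$th linear constraint. Set

$$
H_k^+=\int_0^\infty\max_{0\le i\le k}\big(-S_i(p)\big)\,dp,\qquad H_k^-=\int_{-\sigma}^0\max_{0\le i\le k}\big(S_k(p)-S_i(p)\big)\,dp .
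$$

**Proposition 1.** *For every realization, the least excess cost is $H_N^++H_N^-$. Moreover, $\mathbb EH_k^\pm=\frac\kappa4\log k+O(1)$, and*

$$
\mathbb EV_N=\sum_{k=1}^N\frac{\mathbb EW_k}{k}=N\bar f+\frac\kappa2\log N+O(1). \tag{8}
$$

*Proof.* See Appendix A. ∎

### D. The two ends of the horizon

Fix integers $1\le a,z\le N/4$ and put $m=N-z$. From now on, $C$ and the $O(\cdot)$ terms depend only on the law of a slot and on the parameter $\theta$ of Theorem 1.

**Lemma 1.**

*a) For any feasible random allocation and any random variable $P\in[-\delta_0,\delta_0]$,*

$$
\mathbb E\Big[\sum_{n\le a}R_n-PB_a\Big]\ge\tfrac14\log a-C\big(1+a\,\mathbb EP^2\big),
$$

$$
\mathbb E\Big[\sum_{n>m}R_n+\sigma B_N+PB_m\Big]\ge\tfrac14\log z-C\big(1+z\,\mathbb E\min\{P,0\}^2\big).
$$

*b) Some feasible $\mathcal F_a$-measurable allocation of the first $a$ slots satisfies*

$$
\mathbb E\sum_{n\le a}R_n\le\tfrac14\log a+C,\qquad \mathbb EB_a^4\le Ca^2,\qquad \Pr(B_a<\sqrt a)\le Ce^{-a/C}.
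$$

*c) If the last $z$ slots are allocated optimally from a given slack $B_m=\beta\ge0$, then*

$$
\mathbb E\Big[\sum_{n>m}R_n+\sigma B_N\Big]\le\tfrac14\log z+C\Big(1+\frac{\beta^2}z+\frac{z^{1/4}}{(\beta+1)^{1/2}}\Big).
$$

*Proof.* See Appendix B. ∎

## III. The main result

A *schedule* is a non-decreasing integer function $r$ with $n\le r(n)\le N$. A *policy* for $r$ is an almost surely feasible allocation in which each $x_n$ is $\mathcal F_{r(n)}$-measurable. The *loss* of the schedule is

$$
\Delta(r)=\inf_{\text{policies}}\mathbb E\sum_nf_n(x_n)-\mathbb EV_N .
$$

**Theorem 1.** *Fix $\theta\in(0,1]$ and let $1\le a,z\le N/4$. Suppose that $r(1)\ge a$, that $r(N-z+1)=N$, and that*

$$
r(n)-n\le\min\big\{a^\theta n^{1-\theta},\ z^\theta(N-n)^{1-\theta}\big\}\qquad(a\le n\le N-z). \tag{9}
$$

*Then, uniformly in $N$, $a$, $z$ and $r$,*

$$
\Delta(r)=\frac\kappa4\log\frac Na+\frac{3\kappa}4\log\frac Nz+O(1). \tag{10}
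$$

*Algorithm 1 below attains this value.*

*Proof.* See Appendices C–E. ∎

**Corollary 1.** *For $0\le w<N$, the sliding window $r(n)=\min\{n+w,N\}$ has loss*

$$
\Delta(r)=\kappa\log\frac N{w+1}+O(1).
$$

*Proof.* We may assume $N\ge4$. If $w+1\le N/4$, apply Theorem 1 with $a=z=w+1$ and $\theta=1$. For larger $w$, note that the loss is non-negative and non-increasing in $w$. ∎

To state the algorithm, fix a small $\delta>0$ depending only on the law of a slot. For a positive adapted sequence $(b_j)_{j\ge a}$, define

$$
t_j=N-j,\qquad p_j=\frac1{b_j}-\frac{b_j}{t_j},\qquad \tau=\min\big(\{m\}\cup\{j\ge a:\ b_j>\delta t_j\}\big). \tag{11}
$$

> **Algorithm 1** (here $b_j=B_j+1/\delta$).
>
> 1. Compute the multipliers $\sigma_n^\star$ of the problem formed by the first $a$ slots. Let $P$ be the least $p\in[0,\delta_0]$ with $S_a(p)\ge\sqrt a$, or $\delta_0$ if there is none. For $n\le a$, set $x_n=\xi_n(\max\{\sigma_n^\star,\sigma+P\})$.
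> 2. For $a\le j<\tau$, set $x_{j+1}=\min\{\xi_{j+1}(\sigma+p_j),\ B_j+\alpha_{j+1}\}$.
> 3. If $\tau=m$, solve the problem formed by the last $z$ slots with initial slack $B_m$. Otherwise set $x_n=l_n$ for all $n>\tau$.

### A. Remarks

*Remark 1.* The causal schedule $r(n)=n$ loses $\kappa\log N+O(1)$. To leading order, revealing the first $\sqrt N$ slots in one piece recovers one eighth of this loss. Doing the same with the last $\sqrt N$ slots recovers three eighths.

*Remark 2.* The schedule $r(n)=n+\lfloor\min\{n,N-n\}^{0.99}\rfloor$ satisfies (9) with $a=z=1$. It looks ahead by order $N^{0.99}$ slots during most of the horizon, yet it gains only $O(1)$ over the causal schedule.

*Remark 3.* The theorem fails for $\theta=0$. Take the schedule that is causal until it reveals the last $\lfloor N/4\rfloor$ slots together. By Theorem 1 its loss is $\frac\kappa4\log N+O(1)$. However, it satisfies (9) with $a=z=1$ and $\theta=0$.

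*Remark 4.* A tempting alternative is to solve $N/k$ consecutive blocks of length $k$ as separate problems. By (8), the mean excess cost is then $\frac Nk\big(\frac\kappa2\log k+O(1)\big)$. A window of the same length achieves $O(\log N)$.

## IV. Water-filling interpretation

This section is informal and is not used in the proofs. In the original units, Step 2 fills each slot to the water level $1/\varsigma$, where

$$
\varsigma=\sigma+\frac\kappa b-\frac b{ct},
$$

$b$ is the stored resource and $t$ is the number of slots left. The second term lowers the level when the store is nearly empty. The third raises it so that little is left at the end. Under this rule the store behaves like a Brownian excursion.

Each factor of $e$ in the distance from an end of the horizon then contributes a fixed excess cost:

| | Near the beginning | Near the end |
|---|---|---|
| Data known in advance | $\kappa/4$ | $\kappa/4$ |
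| Data revealed causally | $\kappa/2$ | $\kappa$ |

The differences between the rows are the coefficients in (10). The second row matches the exponents of two random walk probabilities. A walk stays positive for $N$ steps with probability of order $N^{-1/2}$, and must pay a further factor $N^{-1}$ to end near zero.

A forecast of $w$ slots predicts a movement of the store of size about $\sqrt w$. At distance $d$ from the nearer end, the store has size about $\sqrt d$. The forecast therefore has little effect once $d\gg w$.

## V. Particularization to power allocation problems

### A. Energy harvesting with a peak power constraint

Let $f_n(x)=-\log(1+\lambda_nx)$ on $[0,u]$. Let the arrivals $\alpha_n\ge0$ be bounded and independent of the gains, with $0<\mathbb E\alpha_n<u$. At water level $\eta=1/\sigma$,

$$
\xi_n(\sigma)=\min\{(\eta-1/\lambda_n)^+,u\}.
$$

Under Rayleigh fading, $1/\lambda_n$ has a bounded density, so A1 and A2 hold, and

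$$
\kappa=\frac{\operatorname{Var}\alpha_n+\operatorname{Var}\xi_n(\sigma)}{\eta^2\,\Pr(0<\xi_n(\sigma)<u)} .
$$

For a constant gain $\lambda$ and non-constant arrivals, the same formula gives $\kappa=\lambda^2\operatorname{Var}\alpha_n/(1+\lambda\mathbb E\alpha_n)^2$. In both cases, a window of $w$ slots is worth $\kappa\log_2(w+1)+O(1)$ bits over the whole transmission.

### B. Minimum-energy delivery with deadlines

Suppose a receiver consumes $D_n\in[0,u]$ nats in slot $n$, with $0<\mathbb ED_n<u$, and must never run out. Sending $x\in[0,u]$ nats costs $(e^x-1)/\lambda_n$. Changing the sign of $x$ gives (1) with exponential costs.

For log-normal gains independent of the demands, A1 and A2 hold. Let $\hat x_n=\min\{(\log\lambda_n\sigma)^+,u\}$, where $\sigma$ solves $\mathbb E\hat x_n=\mathbb ED_n$. Then

$$
\kappa=\frac{\sigma\,(\operatorname{Var}D_n+\operatorname{Var}\hat x_n)}{\Pr(0<\hat x_n<u)} .
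$$

## VI. Conclusions

For i.i.d. instances of (1), we have determined the value of look-ahead up to an additive constant. The costs, boxes and budgets enter only through $\kappa$. The value is logarithmic in the length of the forecast and is split between the two ends of the horizon in the ratio one to three. The analysis assumes a known law, exact forecasts and unlimited storage, and it does not evaluate the additive constant.

## Appendix A: Proof of Proposition 1

Write $R_n'$ and $R_n''$ for the two integrals in (6). By (7), every feasible allocation satisfies, for $0\le i\le N$,

$$
\sum_{n\le i}R_n'\ge\int_0^\infty\max_{0\le k\le i}\big(B_k-S_k(p)\big)\,dp, \tag{12}
$$

$$
\sum_{n>i}R_n''+\sigma B_N\ge\int_{-\sigma}^0\max_{i\le k\le N}\big(B_k+S_N(p)-S_k(p)\big)\,dp. \tag{13}
$$

Hence $X\ge H_N^++H_N^-$.

For the solution (2) and $p>-\sigma$, let $k(p)=\#\{n:\sigma_n^\star>\sigma+p\}$. Then $B_{k(p)}=0$. The difference $\xi_n(\sigma+p)-x_n^\star$ is non-negative for $n\le k(p)$ and non-positive afterwards. Thus

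$$
\sum_n\big(\xi_n(\sigma+p)-x_n^\star\big)^+=-S_{k(p)}(p),\qquad B_N+\sum_n\big(x_n^\star-\xi_n(\sigma+p)\big)^+=S_N(p)-S_{k(p)}(p). \tag{14}
$$

Integrating gives $X\le H_N^++H_N^-$ for this solution.

With only the last constraint present, the same argument applies with the maxima restricted to the two end indices. The excess cost of $W_k$ therefore has mean $I_k^++I_k^-$, where

$$
I_k^+=\int_0^\infty\mathbb E\big(-S_k(p)\big)^+dp,\qquad I_k^-=\int_{-\sigma}^0\mathbb E\,S_k(p)^+\,dp .
$$

The Kac–Hunt identity [11] states that a random walk $(T_i)$ with $T_0=0$ and integrable i.i.d. steps satisfies $\mathbb E\max_{0\le i\le k}T_i=\sum_{i=1}^k\mathbb ET_i^+/i$. Applied at each $p$, with time reversed for $H_k^-$, it gives $\mathbb EH_k^\pm=\sum_{i\le k}I_i^\pm/i$. Together with (5), this proves the first equality in (8).

It remains to show that $I_k^\pm=\frac14+O(k^{-1/5})$. For $0<p_0\le\delta_0$,

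$$
\int_{p_0}^\infty\mathbb E\big(-S_k(p)\big)^+dp+\int_{-\sigma}^{-p_0}\mathbb E\,S_k(p)^+dp\le Ck\,e^{-kp_0^2/C}. \tag{15}
$$

Indeed, both integrands vanish unless $S_k(p_0)<0$ or $S_k(-p_0)>0$, and Hoeffding's inequality bounds the probability of these events. Since $\alpha_n\ge l_n$, and $\xi_n(\varsigma)=l_n$ for $\varsigma\ge|f_n'(l_n)|$, the random integrals are at most $C\sum_{n\le k}(1+|f_n'(l_n)|)$. The Cauchy–Schwarz inequality gives (15).

For $|p|\le\delta_0$, we have $\mathbb E|\sum_{n\le k}v_n(p)-kp|\le C(\sqrt k|p|+kp^2)$. By the mean central limit theorem [16], replacing $\sum_{n\le k}y_n$ by $\sqrt k\,Z$, with $Z$ standard normal, changes the mean of any 1-Lipschitz function by at most $\mathbb E|y_1|^3$. Therefore

$$
\mathbb E\big(\mp S_k(p)\big)^+=\mathbb E\big(\sqrt k\,Z\mp kp\big)^++O(1+kp^2).
$$

For large $k$, use this on $|p|\le k^{-2/5}$, and use (15) and the Gaussian tail bound elsewhere. The total error is $O(k^{-1/5})$. Finally, $\int_0^\infty\mathbb E(\sqrt kZ-kp)^+dp=\frac12\mathbb E(Z^+)^2=\frac14$. ∎

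## Appendix B: Proof of Lemma 1

For the stretch of $k\in\{a,z\}$ slots under consideration, let $Y$ be the largest absolute sum of consecutive $y_n$ in it. Doob's inequality gives $\mathbb EY^4\le Ck^2$. Within the stretch,

$$
|S_j(p)-S_i(p)|\le Y+Ck|p|\qquad(|p|\le\delta_0). \tag{16}
$$

*Part a).* Take $i=a$ in (12). For $0<p<P$, choose the index $a$ in the maximum and use (16). For the other $p$, use $B_k\ge0$. This gives

$$
\sum_{n\le a}R_n\ge H_a^++P^+B_a-P^+(Y+CaP^+).
$$

The first claim follows from Proposition 1 and $2|P|Y\le aP^2+Y^2/a$. The second follows in the same way from (13) with $i=m$, choosing the index $m$ for $P<p<0$.

*Part b).* Use Step 1 of Algorithm 1. It is feasible because $x_n\le x_n^\star$. Hoeffding's inequality gives

$$
\Pr\big(S_a(p)<\sqrt a\big)\le Ce^{-ap^2/C}\qquad(0\le p\le\delta_0).
$$

Hence $\mathbb EP^4\le C/a^2$. Since $B_a\ge S_a(P)$, we also get $\Pr(B_a<\sqrt a)\le Ce^{-a/C}$.

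The slack vanishes at $k(P)$, so $B_a=S_a(P)-S_{k(P)}(P)\le Y+CaP$. Thus $\mathbb EB_a^4\le Ca^2$.

All $R_n''$ vanish. The sum of the integrands of the $R_n'$ equals $B_a-S_a(p)$ for $p<P$, and $-S_{k(p)}(p)$ for $p>P$ by (14). So $\sum_{n\le a}R_n\le H_a^++PB_a$, and $\mathbb EPB_a\le C$.

*Part c).* Renumber the last slots as $1,\dots,z$, and let $L(p)=\max_{0\le k\le z}(-S_k(p))$. Apply the pathwise formula of Proposition 1 with $\beta$ added to the first arrival. The optimum is at most

$$
H_z^-+\int_{-\sigma}^0\big(\beta+S_z(p)\big)^+dp+\int_0^\infty\big(L(p)-\beta\big)^+dp .
$$

On $[-\sigma,0]$ we have $\mathbb ES_z(p)\le-z|p|/C$. With $h=\beta+\sqrt z$, the first and fourth moments give

$$
\mathbb E(\beta+S_z(p))^+\le C\min\{h,\ h^4/(z|p|)^3\}.
$$

The first integral therefore has mean at most $Ch^2/z$.

Split the second integral into three ranges.

- On $[0,\delta_0/\sqrt z]$ we have $L(p)\le Y$, which contributes $O(1)$.
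- On $[\delta_0,\infty)$ we have $L(p)\le\sum_k(-S_k(p))^+$, which contributes $O(1)$ by (15).
- In between, Hoeffding's lemma gives $\mathbb Ee^{-\gamma pg_n(p)}\le1$ for a constant $\gamma>0$. The maximal inequality for non-negative supermartingales yields $\Pr(L(p)>x)\le e^{-\gamma px}$. Hence $\mathbb E(L(p)-\beta)^+\le e^{-\gamma p\beta}/(\gamma p)\le Cp^{-3/2}(\beta+1)^{-1/2}$, which integrates to at most $Cz^{1/4}(\beta+1)^{-1/2}$. ∎

## Appendix C: Estimates for approximate excursions

For $a\le j\le m$, put

$$
d_j=\min\{j,t_j\},\qquad s_j^2=\min\{a^\theta j^{1-\theta},\,z^\theta t_j^{1-\theta}\},\qquad \Gamma=\tfrac32\log N-\tfrac12\log a-\log z,
$$

with $s_j>0$. Directly from the definition,

$$
1\le s_j^2\le d_j,\qquad s_{j+1}\le s_j\Big(1+\frac1{2j}\Big),\qquad |s_{j+1}^2-s_j^2|\le1,\qquad \sum_j\frac{(s_j^2/d_j)^{1/4}}{d_j}\le C. \tag{17}
$$

The last bound holds because $s_j^2/d_j$ is at most $(a/j)^\theta$ when $d_j=j$, and at most $(z/t_j)^\theta$ otherwise.

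With the notation (11), let

$$
D_j=b_{j+1}-b_j,\qquad q_j=\frac1{b_j}+\frac{b_j}{t_j},\qquad G_j=\frac1{b_j^2}+\frac1{t_j},\qquad \beta_j=\frac{b_j}{\sqrt{d_j}},
$$

$$
\varepsilon_j=q_j^3+s_j^{1/2}b_j^{-5/2}+s_j^2(b_j/t_j)^4 .
$$

Note that $1/t_j\le q_j^2$. Both halves of Theorem 1 rest on the next lemma.

**Lemma 2.** *Let $K\ge1$, let $\delta$ be sufficiently small in terms of $K$, and let $K'\ge1$. Suppose that $\mathbb E(\beta_a^{-1/2}+\beta_a^4)\le K'$, that $b_j\ge1/\delta$ for $j\le\tau$, and that for $j<\tau$:*

1. *$|D_j|\le K$, $\ p_j-Kq_j^2\le\mathbb E_jD_j\le K'/b_j$, and $\ \mathbb E_jD_j^2\le1+Kq_j$;*
2. *if $b_j>K's_j$, then also $\mathbb E_jD_j\le p_j+Kq_j^2$ and $\mathbb E_jD_j^2\ge1-Kq_j$.*

*Then, with constants depending on $K,K',\delta,\theta$ and sums taken over $a\le j<\tau$,*

$$
\mathbb E\big[\beta_j^{-1/2}+\beta_j^4;\ \tau\ge j\big]\le C,\qquad \mathbb E\frac{b_\tau^4}{t_\tau^3}\le\frac Cz,\qquad \mathbb E\sum\varepsilon_j\le C, \tag{18}
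$$

$$
\mathbb E\big[t_\tau+b_\tau+b_\tau^2/t_\tau;\ \tau<m\big]\le C, \tag{19}
$$

$$
\mathbb E\sum p_j^2=2\Gamma+O(1),\qquad \mathbb E\sum G_j=2\Gamma+O(1). \tag{20}
$$

*Proof.* We drop the index $j<\tau$ when no confusion arises. We have $q\le2\delta$ and $t\ge\delta^{-2}$. In particular, $Kq^2\le2K\delta(1/b+b/t)$.

*Small values of $b$.* Taylor's formula and condition 1 give, for small $\delta$,

$$
\begin{aligned}
\mathbb E_jb_{j+1}^{-1/2}-b^{-1/2}
&\le-\tfrac12b^{-3/2}(p-Kq^2)+\tfrac38b^{-5/2}(1+Kq)+4K^3b^{-7/2}\\
&\le-\tfrac1{10}b^{-5/2}+b^{-1/2}/t\\
&\le-\tfrac1{20}b^{-5/2}-b^{-1/2}/d+Cd^{-5/4}.
\end{aligned}
$$

For the last line, use $t\ge d$ and distinguish whether $b^2\le d/40$. Thus $\mu_j=\mathbb E[b_j^{-1/2};\tau\ge j]$ satisfies

$$
\mu_{j+1}+\tfrac1{20}\mathbb E[b_j^{-5/2};\tau>j]\le(1-1/d_j)\mu_j+Cd_j^{-5/4}.
$$

Since $d_{j+1}\le d_j+1$, induction gives $\mu_j\le Cd_j^{-1/4}$. Now multiply the inequality by $s_j^{1/2}$ and sum by parts. By (17),

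$$
\mathbb E\sum s_j^{1/2}b_j^{-5/2}\le C+C\sum_{j=a}^m s_j^{1/2}d_j^{-5/4}\le C. \tag{21}
$$

*Large values of $b$.* We claim that

$$
\mathbb E_jb_{j+1}^4-b^4\le-\tfrac72\,b^4/t+Cb^2. \tag{22}
$$

The left side is $4b^3\mathbb E_jD+O(b^2)$. If $b>K's$, then $\mathbb E_jD\le2/b-\frac78b/t$. Otherwise, use $\mathbb E_jD\le K'/b$ and $b^4/t\le K'^2b^2$. This proves (22).

The right side of (22) is at most $b^4/j+Cj$, so induction gives $\mathbb E[b_j^4;\tau\ge j]\le Cj^2$. It is also at most $-3b^4/t+Ct$. Since $(1-1/t)^3\ge1-3/t$, we obtain

$$
\mathbb E_j\big[b_{j+1}^4/t_{j+1}^3\big]\le b^4/t^3+C/t^2 .
$$

Summing gives $\mathbb E[b_{j\wedge\tau}^4/t_{j\wedge\tau}^3]\le C/t_j$, and hence $\mathbb E[b_j^4;\tau\ge j]\le Ct_j^2$. This proves the first two bounds in (18).

For the third bound, the terms with negative powers of $b$ are covered by (21). The others contribute at most $C\sum_j(t_j^{-3/2}+s_j^2/d_j^2)\le C$.

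On $\{\tau<m\}$ we have $b_\tau>\delta t_\tau$. Each term in (19) is then at most $Cb_\tau^4/t_\tau^3$, which proves (19).

*The two sums.* We have

$$
\mathbb E_j\log\frac{b_{j+1}}{b}=\frac{\mathbb E_jD}b-\frac{\mathbb E_jD^2}{2b^2}+O(b^{-3})=\frac1{2b^2}-\frac1t+O(\varepsilon_j),
$$

$$
\mathbb E_j\frac{b_{j+1}^2}{t-1}-\frac{b^2}t=\frac{2b\,\mathbb E_jD+\mathbb E_jD^2+b^2/t}{t-1}=\frac3t-\frac{b^2}{t^2}+O(\varepsilon_j).
$$

For $b>K's$, conditions 1 and 2 show that the errors are $O(q^3)$. For $b\le K's$, we have $b^2\le Ct$ and $|\mathbb E_jD|\le C/b$. Both drifts and both main terms are then $O(b^{-2})=O(\varepsilon_j)$.

By (18) and (19), the following hold up to $O(1)$:

$$
\mathbb E\log b_a=\tfrac12\log a,\qquad \mathbb E\log b_\tau=\tfrac12\log z,\qquad \mathbb E\sum\frac1{t_j}=\log\frac Nz .
$$

Also, $b_a^2/t_a$ and $b_\tau^2/t_\tau$ have bounded means. Summing the two drift identities therefore gives

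$$
\mathbb E\sum\frac1{b_j^2}=\log\frac{N^2}{az}+O(1),\qquad \mathbb E\sum\frac{b_j^2}{t_j^2}=3\log\frac Nz+O(1).
$$

Since $p^2=b^{-2}-2/t+b^2/t^2$, both parts of (20) follow. ∎

## Appendix D: Proof of the upper bound in Theorem 1

By (5) and (8), Theorem 1 is equivalent to

$$
\inf_{\text{policies}}\mathbb EX=\tfrac14\log a+\Gamma+\tfrac14\log z+O(1). \tag{23}
$$

Algorithm 1 uses only information available under $r$. It is feasible because $\alpha_n\ge l_n$.

In Step 2 we have $|p_j|\le\delta\le\delta_0$ and $D_j=\max\{g_{j+1}(p_j),-B_j\}$. Thus $D_j\ge g_{j+1}(p_j)$ and $|D_j|\le|g_{j+1}(p_j)|$. Choose $K$ larger than the bound on $|g_n|$ and the constants in (4). Then $D_j=g_{j+1}(p_j)$ whenever $B_j\ge K$. By (4) and Lemma 1b), the hypotheses of Lemma 2 hold for a sufficiently large constant $K'\ge K(K+1/\delta)$.

If $B_j\ge K$, then (6) gives $R_{j+1}=p_jv_{j+1}(p_j)-e_{j+1}(p_j)$. Its conditional mean is $\frac12p_j^2+O(q_j^3)$. If $B_j<K$, then $\mathbb E_jR_{j+1}\le C$ by A1, while $q_j\ge1/(K+1/\delta)$. In both cases,

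$$
\mathbb E_jR_{j+1}\le\tfrac12p_j^2+Cq_j^3 .
$$

By Lemma 2, Step 2 has mean excess cost at most $\Gamma+C$.

Step 1 costs at most $\frac14\log a+C$, by Lemma 1b). On $\{\tau=m\}$, Step 3 contributes at most $\frac14\log z+C$, by Lemma 1c) and (18). On $\{\tau<m\}$, its conditional mean cost, including $\sigma B_N$, is at most $C(t_\tau+b_\tau)$. This contributes $O(1)$ by (19). Adding these terms gives the upper bound in (23). ∎

## Appendix E: Proof of the lower bound in Theorem 1

We may assume that $N$ is large, since $0\le\Delta(r)\le CN$. We construct a supermartingale of prices that does not depend on the policy, and evaluate it at the far edge of the look-ahead window.

### A. The prices

Let $K_1=1+\operatorname{ess\,sup}|y_n|$ and $K=4+2K_1^3$. Take $\delta\le\min\{\delta_0/2,1/(2K)\}$ small enough for Lemma 2, and put $A=1/\delta+K+1$.

Define an auxiliary sequence by $b_a=\sqrt a+A$ and, for $j<\tau$,

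$$
D_j=\begin{cases}y_{j+1}+p_j+Kq_j^2&\text{if }b_j\ge s_j+A\quad\text{(free step)},\\[2pt] 1/s_j&\text{otherwise}\quad\text{(boundary step)}.\end{cases}
$$

In a free step, $|\mathbb E_jD_j|\le2q_j\le1$, so $|D_j|\le K_1$. By (17), $s_{j+1}-s_j\le1/(2s_j)$. Induction then gives $b_j\ge s_j+1/\delta$.

In both kinds of step, $-b_j/t_j\le\mathbb E_jD_j\le(1+A)/b_j$. In a boundary step, $D_j\ge p_j$ and $D_j^2\le1$. Hence Lemma 2 applies with a constant $K'\ge 1+A$. Since $b_j\ge s_j$, we also have $s_j^2q_j^4\le C\varepsilon_j$.

Put $M_j=p_{j\wedge\tau}$ for $j\ge a$. For large $N$ we have $\tau>a$. The bounds $|D_j|\le K$ and $t_{\tau-1}\ge\delta^{-2}$ then give $|M_j|\le2\delta\le\delta_0$.

Let $\phi_j=M_j-\mathbb E_jM_{j+1}$, which vanishes for $j\ge\tau$. We claim that, for $j<\tau$,

$$
0\le\phi_j\le C\min\{q_j^3,\ s_jq_j^4\},\qquad |M_{j+1}-M_j|\le Cq_j^2,\qquad \mathbb E_j[M_{j+1}y_{j+1}]=-G_j+O(\varepsilon_j). \tag{24}
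$$

In a boundary step, $b$ increases by the $\mathcal F_j$-measurable amount $1/s$. Since $s\le b\le(1+A)s$ and $t\ge s^2$, the price decreases by $O(s^{-3})$. Moreover, $q\ge1/(Cs)$ and $G_j=O(s^{-2})=O(\varepsilon_j)$. This gives (24).

In a free step, we use the exact identity

$$
M_{j+1}-M_j=-\frac D{b^2}+\frac{D^2}{b^3}-\frac{D^3}{b^3(b+D)}-\frac{D+b/t}{t-1}.
$$

The last two claims in (24) follow from it, since $\mathbb E_j[Dy_{j+1}]=1$. With $\nu=p+Kq^2$, its conditional mean gives

$$
\phi_j=\Big[\frac{Kq^2}{b^2}-\frac{\nu^2}{b^3}+\mathbb E_j\frac{D^3}{b^3(b+D)}\Big]+\Big[\frac{1/b+Kq^2}{t-1}-\frac1{bt}\Big].
$$

In the first bracket, the last two terms have total absolute value at most $(4+2K_1^3)q^2/b^2=Kq^2/b^2$. Both brackets are therefore non-negative, and both are $O(q^4)$. This proves (24). In particular, $M$ is a supermartingale.

### B. Stability over one window

Let $a\le i\le j\le\min\{m,\ i+2s_i^2\}$. Then $j\le3i$ and

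$$
t_j\ge\max\{z,\ t_i-2z^\theta t_i^{1-\theta}\}\ge t_i/C .
$$

Hence $s_j/s_i\in[1/C,C]$.

Put $Q_k=b_k^{-8}+(b_k/t_k)^8$. For $k<\tau$, Taylor's formula and the bounds on $\mathbb E_kD_k$ give

$$
\mathbb E_kQ_{k+1}\le(1+C/b_k^2+C/t_k)Q_k\le(1+C/s_k^2)Q_k .
$$

Since $Q_k$ is comparable to $q_k^8$, iterating at most $2s_i^2$ times yields

$$
\mathbb E_i\,q_{j\wedge\tau}^8\le Cq_i^8\qquad\text{on }\{i<\tau\}. \tag{25}
$$

### C. Weak duality

For $a\le n\le m$, let $\bar r(n)=n+\lfloor s_n^2\rfloor$ and $P_n=M_{\bar r(n)}$. By (9) and (17), $r(n)\le\bar r(n)\le N$, and the increments of $\bar r$ lie in $\{0,1,2\}$.

Fix any policy. From (6) and $\xi_n(\sigma)-x_n=B_n-B_{n-1}-y_n$,

$$
R_n\ge P_n(B_n-B_{n-1}-y_n)-e_n(P_n).
$$

Summation by parts gives

$$
P_aB_a+\sum_{n=a+1}^mR_n-P_mB_m\ \ge\ \sum_{n=a}^{m-1}(P_n-P_{n+1})B_n-\sum_{n=a+1}^m\big[P_ny_n+e_n(P_n)\big].
$$

Each $B_n$ is non-negative and $\mathcal F_{\bar r(n)}$-measurable. As $M$ is a supermartingale, the first sum on the right has non-negative mean.

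By (25), $\mathbb EP_a^2\le Cq_a^2\le C/a$. Since $P_m=p_\tau$, (18) gives

$$
\mathbb E\min\{P_m,0\}^2\le\big(\mathbb E\,b_\tau^4/t_\tau^4\big)^{1/2}\le C/z .
$$

Adding the two inequalities of Lemma 1a), with $P=P_a$ and $P=P_m$ respectively, we obtain

$$
\mathbb EX\ge\tfrac14\log a+\tfrac14\log z-C-\sum_{n=a+1}^m\mathbb E\big[P_ny_n+e_n(P_n)\big]. \tag{26}
$$

The right side no longer involves the policy.

### D. Evaluation of the bound

For $a<j<m$, the set $\{n:\ a<n\le j<\bar r(n)\}$ is an interval $\{i(j)+1,\dots,j\}$. Its length is at most $2s_{i(j)}^2\le Cs_j^2$. A given $i>a$ equals $i(j)$ only if $\bar r(i)\le j<\bar r(i+1)$, hence for at most two values of $j$. The value $i=a$ occurs for at most $2s_a^2$ values of $j$.

*The linear term.* We have $\mathbb E_nP_n=M_n-\mathbb E_n\sum_{n\le j<\bar r(n)}\phi_j$. Put $T_j=y_{i(j)+1}+\dots+y_j$. By (24), (18) and (20),

$$
-\sum_{n=a+1}^m\mathbb E[P_ny_n]=2\Gamma+O(1)+\sum_{a<j<m}\mathbb E[\phi_jT_j].
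$$

Condition on $\mathcal F_i$ with $i=i(j)$. Since $\mathbb E_iT_j^2\le2s_i^2$, the Cauchy–Schwarz inequality, (24) and (25) give

$$
\mathbb E|\phi_jT_j|\le Cs_i^2\,\mathbb E[q_i^4;\ i<\tau].
$$

The sum over $j$ is thus at most $Cs_a^4q_a^4+C\,\mathbb E\sum_{i<\tau}\varepsilon_i\le C$. Hence

$$
-\sum_{n=a+1}^m\mathbb E[P_ny_n]=2\Gamma+O(1). \tag{27}
$$

*The convex term.* Write

$$
e_n(P_n)=e_n(M_{n-1})+\sum_{j=n-1}^{\bar r(n)-1}\big[e_n(M_{j+1})-e_n(M_j)\big].
$$

Only the terms with $j<\tau$ are non-zero. Recall that $e_n'=v_n$ is Lipschitz and $v_n(0)=0$. By (24), the term $j=n-1$ is $O(q_j^3)$. For $j\ge n$, the function $e_n$ is $\mathcal F_j$-measurable, so

$$
\mathbb E_j\big[e_n(M_{j+1})-e_n(M_j)\big]\le-v_n(M_j)\phi_j+Cq_j^4\le Cq_j^4 .
$$

Each $j$ occurs in this way for at most $Cs_j^2$ values of $n$. By (18), all the increments together contribute at most $C$.

Finally, $M_{n-1}$ is independent of slot $n$, so (4) applies to $\mathbb E_{n-1}e_n(M_{n-1})$. The indices with $n-1<\tau$ contribute $\frac12\mathbb E\sum p_j^2+O(1)=\Gamma+O(1)$. The others contribute at most $C\,\mathbb E[t_\tau;\tau<m]\le C$, by (19). Therefore

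$$
\sum_{n=a+1}^m\mathbb Ee_n(P_n)\le\Gamma+C. \tag{28}
$$

Substituting (27) and (28) into (26) gives $\mathbb EX\ge\frac14\log a+\Gamma+\frac14\log z-C$. This is the lower bound in (23). ∎
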